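# Sharp Bounds on Heterogeneous Treatment Effects for Outcome Matrices from Random Assignment Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents are randomized to two groups, one group is treated, and an outcome is recorded for each pair of agents within a group. We ask what such an experiment reveals about the distribution of treatment effects. Auerbach and Cai (2022) express sharp bounds as a quadratic assignment problem, which they relax using eigenvalues. We show that random assignment does not justify the quadratic assignment bounds: they can report that a policy with no effect destroys half of all links. We replace them with bounds that sort each group into $K$ types, match the groups, and apply the Fréchet-Hoeffding bounds within cells. The result is a confidence band that is valid for every finite population and computable in polynomial time. It attains the sharp bounds in every exchangeable model, dense or sparse, whose degrees grow. In models with finitely many types it does so at the optimal rate.

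## 1 Introduction

Consider a development agency that wants to know how many risk sharing relationships a lending program breaks up. It flips a coin for each household, runs the program among those that draw heads, and surveys the links within each group. Comparing link counts gives the net effect of the program. It says little about the gross effect, since a program can destroy many links and create as many new ones.

How much can the agency learn about the distribution of pair-level effects if it relies only on its coin flips? Section 2 reviews the answer of Auerbach and Cai (2022). They assume that each observed matrix is a rearrangement of a population matrix. Sharp bounds then solve an intractable quadratic assignment problem (QAP), and they propose outer bounds based on eigenvalues. Their work leaves open whether sharp bounds can be attained, and whether bounds computed from one finite experiment can be trusted without a statistical model.

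Section 3 answers both questions. Our main result, Theorem 1, is a confidence band with three properties.

- It covers the whole distribution of treatment effects with probability $1-\alpha$, for any potential outcome matrices and any population size.
- In an exchangeable population whose expected degree $d$ grows, however slowly, it converges to the sharp bounds, and no valid band is asymptotically narrower. With finitely many latent types its error relative to the number of links is of order $d^{-1/2}$, which is optimal.
- It is computable in polynomial time.

The band comes from a family of bounds indexed by a number of types $K$. With $N$ agents, $K=1$ gives the classical bounds and $K=N$ gives the QAP. We show that the family is valid up to $K=\sqrt N$, apart from logarithmic factors, and invalid from that point on. So the QAP is not the benchmark that a faster computer would deliver.

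Conditioning on covariates to tighten classical bounds is standard (Fan and Park 2010), and Ji, Lei and Spector (2023) make it robust to misspecification by sample splitting. Our types are instead built from the outcomes themselves, separately in each group, by any method and without sample splitting. Section 4 explains why this is allowed and discusses related work on graph sampling. Section 5 treats real-valued outcomes and justifies the eigenvalue bounds under random assignment. Section 6 returns to the examples below and Section 7 concludes. Proofs are in Appendix A.

### 1.1 Motivating examples

#### 1.1.1 Example 1: a policy that does nothing

Each pair is linked independently with probability $1/2$ and the policy changes no link. The two groups contain different agents, so their networks are independent. Under every matching of the groups, about half of the control links are missing from the treated network.

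#### 1.1.2 Example 2: a policy that segregates

Under the status quo each pair is linked with probability $\rho/2$. The policy splits the agents into two equal unobserved communities, with link probability $\rho$ inside a community and $0$ across. The expected number of links is unchanged, yet at least half of the links are destroyed.

## 2 Review of existing bounds

### 2.1 The single randomized experiment

For distributions $\mu,\nu$ on $\mathbb R$ and a Borel set $H\subseteq\mathbb R^2$, let
$$\ell_H(\mu,\nu)=\inf\{\mathbb P((X_1,X_0)\in H):X_1\sim\mu,\ X_0\sim\nu\}.$$
The corresponding upper bound is $1-\ell_{H^c}$. For quadrants $\{(a,b):a\le y_1,\ b\le y_0\}$ these are the bounds of Fréchet (1951) and Hoeffding (1940). For half-planes $H_y=\{(a,b):a-b\le y\}$ they are those of Makarov (1982). With binary outcomes, $H_{-1}$ is the event that a link is destroyed and $\ell_{H_{-1}}(\mu,\nu)=(\nu\{1\}-\mu\{1\})_+$.

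Let $\mathcal H$ collect the quadrants, the half-planes $H_y$, and their complements. Write $\|\mu-\nu\|_\infty$ for the Kolmogorov distance. For $H\in\mathcal H$, $\ell_H$ is Lipschitz in this distance (Lemma 1). Inference with scalar outcomes therefore rests on one fact: random assignment balances distribution functions.

### 2.2 Outcome matrices

Auerbach and Cai (2022, equation 7) assume the analogous balance for matrices, that observed and population matrices agree up to a relabeling of the agents. Optimizing over relabelings gives their QAP (equation 8). Relaxing permutations to orthogonal matrices gives their eigenvalue bounds. For inference they offer randomization tests of the null of no effect, and large sample results that require a consistent estimate of the population matrix. Auerbach and Cai (2023) restate the assumption as equality of subgraph frequencies.

Their derivations are correct under their assumption. The difficulty is that random assignment need not deliver it. Two independent random graphs have nearly the same subgraph frequencies but are far from being relabelings of each other, a fact familiar from graph limit theory (Lovász 2012).

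## 3 The double randomized experiment

### 3.1 Model and econometric problem

#### 3.1.1 Model

There are $N\ge2$ agents. A *population* is a pair of symmetric real $N\times N$ matrices $Y_1^*,Y_0^*$ with zero diagonals. These potential outcomes are fixed, and in particular do not depend on who else is in a pair's group. They are otherwise arbitrary.

Agents draw independent fair signs $\sigma_i$. The treated group is $S_1=\{i:\sigma_i=1\}$, the control group is $S_0=\{i:\sigma_i=-1\}$, and $n_t=|S_t|$. The researcher observes $Y_t$, the restriction of $Y_t^*$ to $S_t\times S_t$.

#### 3.1.2 Parameters of interest

For $H\in\mathcal H$ let
$$F(H)=N^{-2}\,\#\{(i,j):(Y^*_{ij,1},Y^*_{ij,0})\in H\}.$$
Quadrants give the joint distribution of potential outcomes (DPO). Half-planes give the distribution of treatment effects (DTE), $\Delta(y)=F(H_y)$. Since $\mathcal H$ contains complements, it suffices to discuss lower bounds.

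#### 3.1.3 Econometric problem

Fix $\alpha\in(0,1)$. A statistic $T$ is a *valid* lower bound for $F(H)$ if $\mathbb P(T\le F(H))\ge1-\alpha$ for every population. We want a valid bound that is as large as possible.

To compare valid bounds we draw the population from an *exchangeable model*,
$$(Y^*_{ij,1},Y^*_{ij,0})=\phi(U_i,U_j,U_{ij}),\qquad i<j,$$
where the $U$'s are independent standard uniform and $\phi$ is symmetric in its first two arguments. This is the general form of a dissociated exchangeable array (Aldous 1981). The function $\phi$ may change with $N$. Until Section 5.1, outcomes in such a model lie in a fixed finite set $\mathcal Y\ni0$.

The *kernel* $W_t(u,v)$ is the distribution of $\phi_t(u,v,U_{12})$. Let $\rho\in(0,1]$ bound the probability that any $W_t(u,v)$ gives to nonzero outcomes, so that $N\rho$ bounds expected degrees. The model is used only to evaluate performance, never for validity.

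### 3.2 New results

#### 3.2.1 Definition of the $K$-type bounds

A *labeling* is a map $z:[N]\to[K]$. The labels used in the two groups need not be related. A *matching* is a distribution $\pi$ on $S_1\times S_0$ with uniform marginals. Draw $(I_1,I_0)$ and $(J_1,J_0)$ independently from $\pi$, and call
$$Z=(z(I_1),z(I_0),z(J_1),z(J_0))$$
the *cell*. Let $\mu_t^Z$ be the conditional distribution of the observed outcome $Y_{I_tJ_t,t}$ given $Z$.

**Definition 1:** The $K$-type lower bound is
$$L_K(H)=\max_z\ \inf_\pi\ B(H;z,\pi),\qquad B(H;z,\pi)=\mathbb E_\pi\,\ell_H(\mu_1^Z,\mu_0^Z).$$

In words, the researcher labels the agents, an adversary matches the groups, and the classical bound is applied cell by cell. If a group is empty we set all bounds to zero.

The bound $L_K$ is nondecreasing in $K$, and $L_1$ is the classical bound. When all labels are distinct the $\mu_t^Z$ are point masses, so
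$$L_N(H)=\inf_\pi\mathbb P_\pi\big((Y_{I_1J_1,1},Y_{I_0J_0,0})\in H\big).$$
This is the QAP bound applied to the observed matrices.

#### 3.2.2 Validity under random assignment

Let $N^2\hat\rho$ be the total number of nonzero entries of $Y_1$ and $Y_0$. Set $\tau=\log(e/\alpha)$ and
$$\kappa_K=K\min\{K,\log^3(2N)\},\qquad \epsilon_K=C_0\,(\kappa_K+\sqrt\tau)\sqrt{\frac{\hat\rho}N+\frac\tau{N^2}},$$
where $C_0$ is a sufficiently large absolute constant.

**Proposition 1:** For every population, with probability at least $1-\alpha$,
$$L_K(H)-\epsilon_K\le F(H)\le1-L_K(H^c)+\epsilon_K\qquad\text{for all }K\ge1\text{ and }H\in\mathcal H.$$

No bound on outcomes or degrees is needed. Because $L_K$ maximizes over labelings, the proposition covers any clustering method, including one tuned to make the bound large. The margin vanishes uniformly over populations when $K=o(\sqrt N/\log^3N)$. This range cannot be extended beyond logarithmic factors.

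**Proposition 2:** There are sequences of populations with $Y_1^*=Y_0^*$, and hence $F(H_{-1})=0$, for which the following hold.

(a) Outcomes are binary and $L_N(H_{-1})=1/4+o_p(1)$. The population of Example 1 has this property.

(b) Outcomes lie in $\{0,1,2,3\}$, $N=K^2$, and $L_K(H_{-1})\ge1/300-o_p(1)$.

#### 3.2.3 The sharp bounds

For kernels $W_1,W_0$ on two probability spaces, define
$$\theta(H;W_1,W_0)=\inf_\gamma\iint\ell_H\big(W_1(u,u'),W_0(v,v')\big)\,d\gamma(u,v)\,d\gamma(u',v'),$$
where $\gamma$ ranges over couplings of the two spaces. We write $\theta(H)$ for its value at the kernels of the model.

This is a Gromov-Wasserstein problem (see Chowdhury and Mémoli 2019) whose cost is the classical bound. Agent heterogeneity is rearranged agent by agent, and pair-level noise is rearranged pair by pair. When there is no pair-level noise, $\theta$ is the population QAP bound of Auerbach and Cai.

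**Proposition 3:** Let $T$ be a valid lower bound for $F(H)$.

(a) In every exchangeable model, $\mathbb P(T>\theta(H)+s)\le\alpha+10\rho/(Ns^2)$ for all $s>0$.

(b) Let $H=H_{-1}$ and $1/N\le\rho\le1$. There is a binary exchangeable model with two types in which $\mathbb P\big(T\le\theta(H)-\tfrac1{20}\sqrt{\rho/N}\big)\ge0.9-\alpha$.

Part (a) says that no valid bound does better than $\theta$. Part (b) limits how fast $\theta$ can be approached. It also shows that $\theta$ cannot generally be attained when $N\rho$ stays bounded.

#### 3.2.4 Attaining the sharp bounds in polynomial time

Fix $K$ and a group $t$, and write $n=n_t$. For each nonzero value $y$, let $A^y$ be the matrix with entries $1\{Y_{ij,t}=y\}$. Given a labeling, let $\Pi$ be the matrix that averages within labels. We measure the fit of the labeling by
$$r_t=\sum_{y\ne0}|A^y-\Pi A^y\Pi|_K,\qquad |R|_K=\min_M\Big\{\frac{\|R-M\|_1}{n^2}+\frac{K\|M\|_{op}}{n}\Big\},$$
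where $\|\cdot\|_1$ sums the absolute entries. Computing the norm $|\cdot|_K$ is a semidefinite program. The procedure has three steps, the first two carried out in each group.

1. For each cutoff in $\{0,\dots,n\}$, set to zero the rows and columns of agents whose number of nonzero outcomes exceeds the cutoff. Replace each trimmed $A^y$ by its best rank $K$ approximation, and place these side by side. Cluster the rows with a constant-factor $K$-means algorithm (Kanungo et al. 2004).
2. Keep the labeling with the smallest $r_t$. Let $\hat W_t(i,j)$ be the empirical distribution of outcomes between the label of $i$ and the label of $j$. This is a kernel on $S_t$ with the uniform measure.
3. Report $\hat L_K(H)=\theta(H;\hat W_1,\hat W_0)-r_1-r_0$.

A kernel has *$K$ types* if it is constant on the products of a partition into $K$ sets. Let $a_K$ be the infimum of $\sum_t(\iint\|W_t-W_t'\|_\infty^2)^{1/2}$ over kernels $W_1',W_0'$ that have $K$ types and obey the same bound $\rho$.

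**Proposition 4:** $\hat L_K(H)\le L_K(H)$ for all data, and $\hat L_K(H)$ is computable in time $2^{O(K^2)}\mathrm{poly}(N)$. Along any sequence of exchangeable models with $N\rho\to\infty$, and any sequence $K\le N$,
$$\sup_{H\in\mathcal H}\big(\theta(H)-\hat L_K(H)\big)_+=O_p\big(a_K+K\sqrt{\rho/N}\big).$$

Our main result chooses $K$ automatically. Let $\hat L(H)=\max_{K\le\sqrt{\log_2N}}\{\hat L_K(H)-\epsilon_K\}$.

**Theorem 1:** $\hat L(H)$ is computable in polynomial time and has the following properties.

(i) For every population, with probability at least $1-\alpha$, $\hat L(H)\le F(H)\le1-\hat L(H^c)$ for all $H\in\mathcal H$.

(ii) Let $W_t=(1-\rho)\delta_0+\rho V_t$ for arbitrary fixed kernels $V_1,V_0$, and let $N\rho\to\infty$. Then $\hat L(H)\ge\theta(H)-o_p(\rho)$ uniformly in $H$. Every valid lower bound $T$ for $F(H)$ satisfies $\limsup\mathbb P(T>\hat L(H)+s\rho)\le\alpha$ for all $s>0$.

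(iii) If the kernels have a bounded number of types and $N\rho\to\infty$, then $\hat L(H)\ge\theta(H)-O_p(\sqrt{\rho/N})$ uniformly in $H$. For $\alpha<0.9$, no valid bound has a smaller worst-case order of error.

The theorem is consistent with the hardness of the QAP because the convergence in (ii) is not uniform over kernels. Zhang (2018) similarly obtains polynomial-time matching of graphs drawn from a Lipschitz graphon.

## 4 Sketch and discussion of the proof of Proposition 1

### 4.1 What has to be balanced

Take binary outcomes and let $x_i$ be the $i$th row of $Y_1^*$. This vector is defined whether or not $i$ is treated. Given a labeling, a matching divides both groups into $K^2$ classes, one for each pair of labels $(k,l)$.

Suppose that in every class the treated and control agents have nearly the same weighted sum of the $x_i$. Then the link frequency observed among treated pairs in a cell is close to the counterfactual link frequency among control pairs in that cell. The classical bound therefore applies within the cell, and $B(H;z,\pi)$ is nearly a lower bound for $F(H)$. The researcher need not know this matching, because Definition 1 minimizes over all of them.

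### 4.2 Why a balanced matching exists

We need such a matching for every labeling at once. A union bound cannot give it, since there are $K^N$ labelings and only $N$ coin flips.

Instead we use the fact that finding the matching is a convex problem. Its dual attaches an affine function $u_{kl}(x)$ to each class. A treated agent with label $k$ contributes $\min_lu_{kl}(x_i)$, and a control agent with label $l$ contributes minus $\max_ku_{kl}(x_i)$. For any labels $k,l$,
$$\min_{l'}u_{kl'}(x)\ \le\ \max_{k'}\min_{l'}u_{k'l'}(x)\ \le\ \max_{k'}u_{k'l}(x).\tag{1}$$
The middle term does not involve the labels. So the imbalance is at most the difference between the two group means of a max-min of $K^2$ affine functions. This is an empirical process over a fixed class, which the coin flips control.

### 4.3 Discussion

That one partition of a random subgraph can be imitated in the rest of the graph goes back to Goldreich, Goldwasser and Ron (1998). Quantitative versions are due to Alon et al. (2003) and Shapira and Stagni (2024). Bender and Krauthgamer (2026) give the optimal sample size for Max-Cut, and Bei and Wu (2026) treat Max-Cut in sparse graphs. The dual view of transferring one partition resembles the comparison of statistical experiments (Torgersen 1991).

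Our problem involves two partitions, chosen on opposite groups. Both must be kept exactly, and every class of their common refinement must be balanced. Inequality (1) is what makes this possible.

## 5 Extensions

### 5.1 Real-valued outcomes

Validity already holds for real outcomes. Sharpness for the DTE extends by rounding. Let $\hat L^k$ be the bound of Theorem 1 with $\alpha/(2k^2)$ in place of $\alpha$, computed after rounding all outcomes down to multiples of $1/k$. Let $\hat\Delta(y)=\max_{k\le N}\hat L^k(H_{y-1/k})$.

**Proposition 5:** For every population, $\hat\Delta(y)\le\Delta(y)$ for all $y$ with probability at least $1-\alpha$. In any fixed exchangeable model with bounded real outcomes, for all but countably many $y$, every valid lower bound $T$ for $\Delta(y)$ satisfies $\limsup\mathbb P(T>\hat\Delta(y)+s)\le\alpha$ for all $s>0$.

The same argument applied to complements gives the upper bound.

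### 5.2 Eigenvalue bounds

Unlike the QAP, its eigenvalue relaxation is justified by random assignment. Let $\lambda_r^\pm(Y)$ be the positive part of the $r$th largest eigenvalue of $\pm Y$, taken to be zero when $r$ exceeds the dimension. Let
$$\Gamma=\sum_r\big(\lambda_r^+(Y_1)\lambda_r^+(Y_0)+\lambda_r^-(Y_1)\lambda_r^-(Y_0)\big).$$

**Proposition 6:** Let $Y_1^*,Y_0^*$ be binary, and let their union have maximum degree at most $D$ and $m$ nonzero entries. For an absolute constant $C$, with probability at least $1-\alpha$,
$$\sum_{i,j}Y^*_{ij,1}Y^*_{ij,0}\le4\Gamma+C\sqrt{Dm}\,\log(2N/\alpha).$$

This margin is small relative to $m$ even for bounded-degree networks, where Proposition 1 can be uninformative. Chatterjee and Ledoux (2009) proved the related fact that most principal submatrices of a given size have nearly the same spectral distribution function.

## 6 Two demonstrations

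### 6.1 Example 1: a policy that does nothing

The sharp bounds on the share of pairs that lose a link are $[0,1/2]$, and the true share is $0$. By the proof of Proposition 2(a), the upper and lower QAP bounds both converge to $1/4$. They report, with apparent precision, that half of the links are destroyed. Our band converges to $[0,1/2]$.

### 6.2 Example 2: a policy that segregates

Let $\rho\to0$ and $N\rho\to\infty$. The classical lower bound on destroyed links is $o_p(\rho)$.

The lower bound implied by Proposition 6 is also $o_p(\rho)$. To see this, note that the control network and each treated community are Erdős-Rényi graphs with asymptotically equal degrees. Their scaled spectra converge to the same semicircle law (Tran, Vu and Wang 2013), and the second moments converge because they count links. Hence $\Gamma=(1+o_p(1))\|Y_0\|_F^2$.

In contrast, $\theta(H_{-1})=\rho/4$. By Theorem 1, our band certifies that the policy destroys asymptotically at least half of the links.

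## 7 Conclusion

For exchangeable populations with growing degrees, the sharp bounds on the distribution of treatment effects can be attained in polynomial time, with coverage that rests only on random assignment.

Two limitations remain. We have not optimized $C_0$, and the margins are likely to be conservative in networks the size of a village. For bounded-degree or spatially clustered networks our bounds are valid, but we do not know what the best valid bounds are.

## A Appendix: proofs

### A.1 Definitions and lemmas

#### A.1.1 Cited results

Throughout, $C$ denotes an absolute constant that may change from line to line.

**(F1)** If changing the $i$th of several independent variables changes $X$ by at most $c_i$, then $\mathbb P(X\ge\mathbb EX+s)\le\exp(-2s^2/\sum c_i^2)$ (McDiarmid 1998).

**(F2)** For a class of subsets $A$ of a $d$-point set with VC dimension at most $v$, $\mathbb E\sup_A|\sum_{i\in A}\sigma_i|\le C\sqrt{vd}$ (Vershynin 2018, Section 8.3).

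**(F3)** If $\Phi:\mathbb R^L\to\mathbb R$ is 1-Lipschitz for the Euclidean norm and $\mathcal V\subset\mathbb R^N$ is bounded, then (Maurer 2016)
$$\mathbb E\sup_{v^1,\dots,v^L\in\mathcal V}\sum_i\sigma_i\Phi(v_i^1,\dots,v_i^L)\le\sqrt2\,L\;\mathbb E\sup_{v\in\mathcal V}\sum_i\sigma_iv_i.$$

**(F4)** (Dual Sudakov.) For any seminorm, the Euclidean ball of radius $r$ is covered by $\exp(Cr^2(\mathbb E\|G\|)^2/\delta^2)$ seminorm balls of radius $\delta$, where $G$ is standard Gaussian. (Dudley.) If $\mathcal A\subset\mathbb R^N$ lies in the Euclidean ball of radius $r$ and has covering numbers $\mathcal N(\delta)$, then for $0<\delta_0\le r$,
$$\mathbb E\sup_{a\in\mathcal A}\sum_i\sigma_ia_i\le C\delta_0\sqrt N+C\int_{\delta_0}^{2r}\sqrt{\log\mathcal N(\delta)}\,d\delta.$$
See Ledoux and Talagrand (1991, Chapters 3 and 11).

**(F5)** Let $A$ be the adjacency matrix of an $n$-vertex graph with independent edges of probability at most $d/n$. With probability at least $1-1/n$ the following holds. If the edges at any set of at most $10n/d$ vertices are deleted, and the result $\tilde A$ has maximum degree at most $2d$, then $\|\tilde A-\mathbb EA\|_{op}\le C\sqrt d$ (Le, Levina and Vershynin 2017, Theorem 2.1).

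**(F6)** Suppose that for each $\sigma$ there is $c\in\mathbb R_+^N$ with $\|c\|_2\le v$ such that $X(\sigma')\ge X(\sigma)-\sum_{i:\sigma_i'\ne\sigma_i}c_i$ for all $\sigma'$. Then $X$ is within $s$ of its median with probability at least $1-4e^{-s^2/(4v^2)}$ (Talagrand's inequality; see McDiarmid 1998, Section 4).

#### A.1.2 Notation

Let $d_i$ count the $j$ with $(Y^*_{ij,1},Y^*_{ij,0})\ne(0,0)$. Put $m=\sum_id_i$ and $\Lambda=\sqrt{Nm}$. Since $d_i\le N$,
$$\sum_id_i^2\le\Lambda^2,\qquad\sum_i\sqrt{d_i}\le\Lambda,\qquad m\le\sqrt N\,\Lambda.\tag{2}$$

Define $x_i(j,y)=1\{Y^*_{ij,1}\le y\}-1\{0\le y\}$, where $j\in[N]$ and $y$ ranges over the values in $Y_1^*$. Give such arrays the norm $\|x\|=\sum_j\max_y|x(j,y)|$. Then $\|x_i\|\le d_i$.

For $u\in\mathbb R^{K\times K}$ let $\Phi(u)=\max_k\min_lu_{kl}$. This function is 1-Lipschitz for the maximum norm, and it commutes with any nondecreasing map applied to all entries. Let $\mathcal F_K$ be the class of functions
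$$f(x)=\Phi\big((g_{kl}(x)+h_{kl})_{k,l}\big),$$
where the $g_{kl}$ are linear functionals of norm at most one and $\Phi(h)=0$. Each such $f$ satisfies $|f(x_i)|\le d_i$.

Given $z$ and $\pi$, for $c\in[K]^2$ and $i\in S_t$ let
$$p_{ic}=\mathbb P_\pi\big(I_t=i,\ (z(I_1),z(I_0))=c\big).$$
Let $p_c^t$ be the vector of the $p_{ic}$ with $i\in S_t$, extended by zero when needed. The vectors $p_c^1$ and $p_c^0$ have equal mass, and $\sum_cp_{ic}=1/n_t$. Write $n(i)$ for the size of $i$'s group.

#### A.1.3 Lemmas

**Lemma 1:** For $H\in\mathcal H$, $|\ell_H(\mu,\nu)-\ell_H(\mu',\nu')|\le\|\mu-\mu'\|_\infty+\|\nu-\nu'\|_\infty$.

**Proof of Lemma 1:** Let $\delta=\|\mu-\mu'\|_\infty$. The quantile functions satisfy $Q'(u)\le Q(u+\delta)$ for $0<u<1-\delta$. Evaluating them at $U$ and at $U+\delta$ modulo one gives a coupling with $\mathbb P(X'>X)\le\delta$. By symmetry, another coupling has $\mathbb P(X'<X)\le\delta$.

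The indicator of $H$ is monotone in its first argument. Attaching the appropriate one of these couplings to a coupling of $\mu$ and $\nu$ gives $\ell_H(\mu',\nu)\le\ell_H(\mu,\nu)+\delta$. Exchange $\mu$ and $\mu'$, and treat the second argument in the same way. $\square$

**Lemma 2:** If both groups are nonempty, then for every labeling there is a matching with
$$\eta:=\sum_c\Big\|\sum_i\sigma_ip_{ic}x_i\Big\|\le\sup_{f\in\mathcal F_K}\sum_i\frac{\sigma_if(x_i)}{n(i)}.$$

**Proof of Lemma 2:** Let $\mathcal P$ be the compact convex set of nonnegative arrays $(p_{ic})$ such that $\sum_cp_{ic}=1/n(i)$, and such that $p_{i,(k,l)}=0$ unless $k=z(i)$ when $i\in S_1$, or $l=z(i)$ when $i\in S_0$. For functionals $g_c$ of norm at most one and arbitrary $h_c\in\mathbb R$, put $u_c=g_c+h_c$ and
$$J(p;g,h)=\sum_{i,c}\sigma_ip_{ic}\,u_c(x_i).$$

The supremum of $J$ over $(g,h)$ is infinite unless $p_c^1$ and $p_c^0$ have the same mass $s_c$ for every $c$. In that case it equals $\eta$.

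For fixed $(g,h)$, inequality (1) gives
$$\min_{p\in\mathcal P}J=\frac1{n_1}\sum_{i\in S_1}\min_lu_{z(i)l}(x_i)-\frac1{n_0}\sum_{i\in S_0}\max_ku_{kz(i)}(x_i)\le\sum_i\frac{\sigma_i\Phi(u(x_i))}{n(i)}.$$
Since $\sum_i\sigma_i/n(i)=0$, subtracting $\Phi(h)$ from every $h_c$ leaves the right side unchanged. So it is at most the supremum in the lemma, which is finite.

The function $J$ is bilinear and $\mathcal P$ is compact. By the minimax theorem (Sion 1958), some $p\in\mathcal P$ has equal masses and satisfies the claimed bound. For $i\in S_1$ and $j\in S_0$, set $\pi(i,j)=p_{ic}p_{jc}/s_c$ with $c=(z(i),z(j))$ and $0/0=0$. This is a matching, and it induces $p$. $\square$

**Lemma 3:** $R_K:=\sup_{f\in\mathcal F_K}\sum_i\sigma_if(x_i)$ satisfies $\mathbb ER_K\le C\kappa_K\Lambda$.

**Proof of Lemma 3:** Assume $m>0$, since otherwise $R_K=0$. Let $\chi_s$ denote truncation to $[-s,s]$. If $|g|\le d_i$, then $\chi_{d_i}(g+h)=\chi_{d_i}(g+\chi_{2d_i}(h))$. Since $\Phi$ commutes with truncation and $\Phi(h)=0$, both $f(x_i)$ and $\Phi(g(x_i)+\chi_{2d_i}(h))$ lie in $[-d_i,d_i]$ and have the same truncation. So they are equal. Therefore $f(x_i)=\Phi((v_i^{kl})_{k,l})$, where each $v^{kl}$ belongs to
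$$\mathcal V=\big\{(g(x_i)+\chi_{2d_i}(h))_{i\in[N]}:\|g\|\le1,\ h\in\mathbb R\big\}.$$

*First bound.* For each $j$, sort the at most $d_j$ agents with $Y^*_{ij,1}\ne0$ by this value. For every $y$, the map $i\mapsto x_i(j,y)$ is plus or minus the indicator of an interval in this order. So (F2) and (2) give $\mathbb E\|\sum_i\sigma_ix_i\|\le C\Lambda$. Also,
$$\mathbb E\sup_h\sum_i\sigma_i\chi_{2d_i}(h)\le\int_0^{2N}\mathbb E\Big|\sum_i\sigma_i1\{2d_i>s\}\Big|\,ds\le\int_0^{2N}\sqrt{\#\{i:2d_i>s\}}\,ds\le2\Lambda.$$
By (F3), $\mathbb ER_K\le CK^2\Lambda$.

*Second bound.* If $K>N$, then $R_K\le m\le K\Lambda$. So let $K\le N$, and put $q=1+\lceil\log_2N\rceil$. Let $\xi_i$ be the binary vector that records, for each $j$, which dyadic intervals of the $j$th order contain $i$, followed by $(1\{s\le2d_i\})_{s\in[2N]}$. Then $\sum_i\|\xi_i\|_2^2\le3qm$.

Each $g$ is a convex combination of functionals $\sum_j\pm x(j,y_j)$, and each interval is a disjoint union of at most $2q$ dyadic intervals. Moreover $\chi_{2d_i}(h)=\sum_{s\le2d_i}\mathrm{sign}(h)\min\{1,(|h|-s+1)_+\}$. So every $v\in\mathcal V$ has the form $v_i=\langle w,\xi_i\rangle$ with $\|w\|_2^2\le4qN$.

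Thus $\{(f(x_i))_i:f\in\mathcal F_K\}$ lies in the image of the Euclidean ball of radius $2K\sqrt{qN}$ under the map $(w_{kl})\mapsto(\Phi((\langle w_{kl},\xi_i\rangle)_{k,l}))_i$. This map is 1-Lipschitz into Euclidean space from the seminorm $(\sum_i\max_{k,l}\langle w_{kl},\xi_i\rangle^2)^{1/2}$. The Gaussian mean of that seminorm is at most $C\sqrt{qm\log(2K)}$. The dual Sudakov inequality gives
$$\sqrt{\log\mathcal N(\delta)}\le CKq\sqrt{\log(2K)}\,\Lambda/\delta.$$
The vectors $(f(x_i))_i$ have length at most $\Lambda$ by (2). Dudley's inequality with $\delta_0=\Lambda/\sqrt N$ gives $\mathbb ER_K\le CK\log^{5/2}(2N)\,\Lambda$. $\square$

**Lemma 4:** Let $p_c\in\mathbb R_+^n$, $c\in[K]^2$, sum to the vector with all entries $1/n$. Then $\sum_{c,c'}|p_c^\top Rp_{c'}|\le|R|_K$ for every $n\times n$ matrix $R$.

**Proof of Lemma 4:** The left side is a seminorm in $R$ that is at most $\|R\|_1/n^2$. It suffices to bound it also by $K\|R\|_{op}/n$.

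Let $s_c$ be the mass of $p_c$, and let $V$ have columns $p_c/\sqrt{s_c}$ for $s_c>0$. Since $(p_c^\top x)^2/s_c\le\sum_ip_{ic}x_i^2$, we have $\|V\|_{op}^2\le1/n$. Since $\sum_cs_c=1$, the Cauchy-Schwarz inequality gives
$$\sum_{c,c'}\sqrt{s_cs_{c'}}\,|(V^\top RV)_{cc'}|\le\|V^\top RV\|_F\le K\|V^\top RV\|_{op}\le K\|R\|_{op}/n.\qquad\square$$

### A.2 Proposition 1

If $\tau\ge c_0N$ for a small absolute constant $c_0$, then $\epsilon_K\ge1$ when $C_0\ge1/c_0$, and there is nothing to prove. Assume otherwise.

*The good event.* Let $\psi^H_{ij}=1_H(Y^*_{ij,1},Y^*_{ij,0})-1_H(0,0)$ and
$$\Psi=\sum_j\sup_{H\in\mathcal H}\Big|\sum_i\sigma_i\psi_{ij}^H\Big|.$$
The class $\mathcal H$ has bounded VC dimension, so $\mathbb E\Psi\le C\Lambda$ by (F2) and (2). Also $\mathbb E[N^2\hat\rho]\ge m/4$.

Flipping $\sigma_i$ changes each of $R_K$, $\Psi$ and $N^2\hat\rho$ by at most $2d_i$. Apply (F1) to these and to $\sum_i\sigma_i$, allowing failure probability $\alpha/(8K^2)$ for $R_K$. Using Lemma 3 and $\sqrt{\log K}\le\kappa_K$, we find that with probability at least $1-\alpha$,
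$$\Big|\sum_i\sigma_i\Big|\le C\sqrt{N\tau},\qquad\Psi\le C\sqrt\tau\Lambda,\qquad N^2\hat\rho\ge\frac m4-C\sqrt\tau\Lambda,$$
and $R_K\le C(\kappa_K+\sqrt\tau)\Lambda$ for all $K$. We work on this event.

The first inequality gives $n_t\ge N/4$ and $|1/n_t-2/N|\le C\sqrt\tau N^{-3/2}$. The third gives $\Lambda^2\le4N^3\hat\rho+CN\sqrt\tau\Lambda$, and so
$$\Lambda/N^2\le C\sqrt{\hat\rho/N+\tau/N^2}.\tag{3}$$

*From the treated group to the control group.* Fix $K$ and $z$, and take $\pi$ from Lemma 2. By (2),
$$\eta\le2R_K/N+C\sqrt\tau\,mN^{-3/2}\le C(\kappa_K+\sqrt\tau)\Lambda/N.$$
Let $\tilde\mu^Z$ be the conditional distribution of the unobserved outcome $Y^*_{I_0J_0,1}$ given $Z$. Let $X^y$ be the symmetric matrix with entries $x_i(j,y)$. For the cell $(c,c')$, the difference between the distribution functions of $\mu_1^Z$ and $\tilde\mu^Z$ at $y$, multiplied by the probability of the cell, is
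$$(p_c^1)^\top X^yp_{c'}^1-(p_c^0)^\top X^yp_{c'}^0=(p_c^1-p_c^0)^\top X^yp_{c'}^1+(p_c^0)^\top X^y(p_{c'}^1-p_{c'}^0).$$
Take the maximum absolute value over $y$ and sum over cells. Since $\sum_cp_{jc}=1/n(j)$,
$$\mathbb E_\pi\|\mu_1^Z-\tilde\mu^Z\|_\infty\le\eta/n_1+\eta/n_0\le8\eta/N.$$

Let $F_{S_0}(H)$ be the analog of $F(H)$ for pairs in $S_0$. Given $Z$, the pair $(Y^*_{I_0J_0,1},Y^*_{I_0J_0,0})$ is a coupling of $\tilde\mu^Z$ and $\mu_0^Z$. By Lemma 1,
$$F_{S_0}(H)\ge\mathbb E_\pi\ell_H(\tilde\mu^Z,\mu_0^Z)\ge B(H;z,\pi)-C(\kappa_K+\sqrt\tau)\Lambda/N^2.\tag{4}$$

*From the control group to the population.* Let $w_i=(1-\sigma_i)/(2n_0)$ and $u_i=1/N$. Then $F_{S_0}(H)-F(H)=(w-u)^\top\psi^H(w+u)$. The entries of $w+u$ are at most $5/N$, and $w_i-u_i=-\sigma_i/(2n_0)+(1/(2n_0)-1/N)$. Hence
$$|F_{S_0}(H)-F(H)|\le\frac5N\Big(\frac{2\Psi}N+C\sqrt\tau\,mN^{-3/2}\Big)\le C\sqrt\tau\Lambda/N^2.\tag{5}$$

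Combining (3), (4) and (5), and maximizing over $z$, gives $F(H)\ge L_K(H)-\epsilon_K$. Applying this to $H^c$ gives the upper bound. $\square$

### A.3 Proposition 2

(a) Draw the population as in Example 1. Given the assignment, $Y_1$ and $Y_0$ are independent. Every matching is the law of $(\varphi(I_0),I_0)$ for a random map $\varphi:S_0\to S_1$ independent of $I_0$. So $\mathbb E_\pi[(1-Y_{I_1J_1,1})(Y_{I_0J_0,0}-\frac12)]$ is an average of quantities
$$n_0^{-2}\sum_{i,j\in S_0}(1-Y_{\varphi(i)\varphi'(j),1})(Y_{ij,0}-\tfrac12).$$
There are at most $N^{2N}$ pairs $(\varphi,\varphi')$. By (F1) conditional on $Y_1$ and a union bound, these quantities are uniformly $O_p(\sqrt{\log N/N})$.

The share of zeros in $Y_1$ tends to $1/2$. Therefore $\mathbb P_\pi(Y_{I_1J_1,1}=0,\,Y_{I_0J_0,0}=1)=1/4+o_p(1)$ uniformly in $\pi$. By Fubini's theorem the same holds along some fixed sequence of populations.

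(b) For large $K$ there is a symmetric binary $K\times K$ matrix $G$ with zero diagonal and the following property. For any permutations $\varphi,\varphi'$ of $[K]$ such that $\varphi$ moves at least $K/4$ points,
$$\#\{(k,l):G(k,l)\ne G(\varphi(k),\varphi'(l))\}\ge K^2/10.\tag{6}$$
To see this, fill $G$ with fair coins. If $\varphi(k)\ne k$ and $l\notin\{k,\varphi(k)\}$, the two entries differ with probability $1/2$. So the count has mean at least $K(K-2)/8$. Each coin changes it by at most $4$. By (F1), (6) fails with probability $e^{-\Omega(K^2)}$, which survives a union bound over $K!^2$ pairs.

Index the agents by $i=(i',i'')\in[K]^2$ and let
$$Y^*_{ij,1}=Y^*_{ij,0}=2G(i',j')+G(i'',j'').$$
Label treated agents by $i'$ and control agents by $i''$. Fix any matching and write $B=B(H_{-1};z,\pi)$. The error terms below do not depend on the matching.

For variables with values in $\{0,1,2,3\}$,
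$$\mathbb P(X_1\ne X_0)\le\mathbb E|X_1-X_0|\le\mathbb E(X_1-X_0)+6\,\mathbb P(X_1<X_0).$$
Apply this to the coupling that attains $\ell_{H_{-1}}$ in each cell. The two observed means differ by $o_p(1)$, so $\mathbb E_\pi\mathrm{TV}(\mu_1^Z,\mu_0^Z)\le6B+o_p(1)$. The first binary digit of the outcome is constant under $\mu_1^Z$, and the second is constant under $\mu_0^Z$. It follows that
$$\mathbb P_\pi\big(G(I_1',J_1')\ne G(I_0',J_0')\big)\le6B+o_p(1),\tag{7}$$
and likewise for second coordinates.

The groups are disjoint, so $I_1\ne I_0$. Hence one of their two coordinates differs with probability at least $1/2$, say the first. The laws of $I_1'$ and $I_0'$ are within total variation $O_p(K^{-1/2})$ of uniform. So their joint law is within $o_p(1)$ of a coupling of two uniform laws, and with probability tending to one this coupling has off-diagonal mass at least $2/5$.

By Birkhoff's theorem that coupling is a mixture of permutations. Those that move at least $K/4$ points must have weight at least $1/5$. By (6), the left side of (7) is at least $1/50-o_p(1)$. Thus $B\ge1/300-o_p(1)$. $\square$

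### A.4 Proposition 3

(a) Fix a coupling $\gamma$, and let $\Theta$ be the corresponding double integral in the definition of $\theta$. Construct a second model as follows. Draw $(U_{i1},U_{i0})$ independently from $\gamma$. For $i<j$, independently draw the two outcomes from a coupling of $W_1(U_{i1},U_{j1})$ and $W_0(U_{i0},U_{j0})$ that attains $\ell_H$. Choosing the lexicographically first solution of this finite linear program makes the construction measurable.

In both models, given the assignment, $Y_1$ and $Y_0$ are independent and generated by $W_1$ and $W_0$. So $T$ has the same distribution in both.

In the second model, $F(H)=1_H(0,0)+N^{-2}\sum_{i,j}\psi^H_{ij}$. The summands have second moment at most $2\rho$ and are independent for disjoint pairs. So $F(H)$ has variance at most $8\rho/N$, and its mean is within $2\rho/N$ of $\Theta$. Validity and Chebyshev's inequality give $\mathbb P(T>\Theta+s)\le\alpha+10\rho/(Ns^2)$. Now let $\Theta$ decrease to $\theta(H)$.

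(b) We use the second moment method, as in Mossel, Neeman and Sly (2015). Let $\delta=\frac1{10}\sqrt{\rho/N}$, which is at most $\rho/10$. Under treatment, link all pairs with probability $p=\rho/2$. Under control, link them with probability $p+\delta\zeta_i\zeta_j$, where the $\zeta_i$ are independent fair signs. Then $\theta(H_{-1})=\delta/2$.

Compare this with the model in which $Y_1^*=Y_0^*$ is an Erdős-Rényi graph with link probability $p$. Let $\beta=\delta^2/(p(1-p))\le0.04/N$. Given the assignment, the likelihood ratio of the data has second moment
$$\mathbb E\prod_{i<j\in S_0}(1+\beta\zeta_i\zeta_j)\le\mathbb E\exp\Big(\frac\beta2\Big(\sum_{i\in S_0}\zeta_i\Big)^2\Big)\le(1-\beta N)^{-1/2}<1.021.$$
So the two distributions of the data are within total variation $0.1$. In the second model $F(H_{-1})=0$, so $\mathbb P(T\le0)\ge1-\alpha$. In the first model, therefore, $\mathbb P(T\le0)\ge0.9-\alpha$. $\square$

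### A.5 Proposition 4 and Theorem 1

*The inequality $\hat L_K\le L_K$.* Take the selected labeling and any matching. The distribution $\hat W_t(I_t,J_t)$ is a function of $Z$, and $\|\mu-\nu\|_\infty\le\sum_{y\ne0}|\mu\{y\}-\nu\{y\}|$. By Lemma 4,
$$\mathbb E_\pi\|\mu_t^Z-\hat W_t(I_t,J_t)\|_\infty\le\sum_{y\ne0}\sum_{c,c'}|(p_c^t)^\top(A^y-\Pi A^y\Pi)p_{c'}^t|\le r_t.$$
Lemma 1 then gives $B(H;z,\pi)\ge\theta(H;\hat W_1,\hat W_0)-r_1-r_0$.

*Running time.* Steps 1 and 2 take polynomial time. It suffices to compute $r_t$ from above to within $1/N$, which affects none of the conclusions.

Step 3 minimizes a quadratic over a polytope of $K\times K$ arrays with given margins. Choose a minimizer in a face of least dimension. It is the only stationary point on the affine hull of that face. Otherwise the objective would be constant on a line through it, and that line would lead to a smaller face. So it suffices to solve one linear system for each of the $2^{K^2}$ possible supports.

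*One cutoff gives a good labeling.* This step adapts the usual analysis of spectral clustering (Lei and Rinaldo 2015). Put $\beta_N=a_K+K\sqrt{\rho/N}$, and note that $1/N\le\beta_N$ for large $N$. Choose $K$-type kernels $W_t'$ that attain $a_K$ to within $1/N$.

Fix a group. Its size $n$ is at least $N/4$ with probability tending to one. For $y\ne0$, let $P^y=\mathbb E[A^y\mid U_1,\dots,U_N]$ and $Q^y_{ij}=W_t'(U_i,U_j)\{y\}$. Then $Q^y$ has rank at most $K$, and
$$\mathbb E\|P^y-Q^y\|_F^2\le4n^2(a_K+1/N)^2+n\rho^2.$$
So $\|P^y-Q^y\|_F=O_p(n\beta_N)$.

Let $d=n\rho$, use the cutoff $\min\{n,\lfloor2d\rfloor\}$, and let $\tilde A^y$ be the trimmed matrices. Given the types, an agent's number $X$ of nonzero outcomes is a sum of independent indicators with mean and variance at most $d$. Hence $\mathbb P(X>2d)\le e^{-d/3}$ and
$$\mathbb E[X1\{X>2d\}]\le2\,\mathrm{Var}(X)/d\le2.$$
Since $d\to\infty$, at most $10n/d$ agents are trimmed with probability tending to one. Also $\|A^y-\tilde A^y\|_1=O_p(n)$. By (F5), $M^y=\tilde A^y-P^y$ has $\|M^y\|_{op}=O_p(\sqrt{n\rho})$. Using $\|R\|_1\le n\|R\|_F$,
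$$|A^y-Q^y|_K\le\frac{\|A^y-\tilde A^y\|_1}{n^2}+\frac{\|P^y-Q^y\|_F}n+\frac{K\|M^y\|_{op}}n=O_p(\beta_N).\tag{8}$$

Let $\hat P^y$ be the best rank $K$ approximation of $\tilde A^y$. Its optimality gives $\|\hat P^y-Q^y\|_F^2\le2\langle\tilde A^y-Q^y,\hat P^y-Q^y\rangle$. Since $\hat P^y-Q^y$ has rank at most $2K$,
$$\|\hat P^y-Q^y\|_F\le2\|P^y-Q^y\|_F+2\sqrt{2K}\,\|M^y\|_{op}=O_p(n\beta_N).$$

Placed side by side, the $Q^y$ have at most $K$ distinct rows. So the $K$-means output satisfies $\|\hat P^y-\Pi\hat P^y\|_F=O_p(n\beta_N)$. It follows that
$$\|Q^y-\Pi Q^y\Pi\|_F\le2\|Q^y-\Pi Q^y\|_F=O_p(n\beta_N).$$
The map $R\mapsto\Pi R\Pi$ contracts both $\|\cdot\|_1$ and $\|\cdot\|_{op}$, and hence $|\cdot|_K$. With (8),
$$|A^y-\Pi A^y\Pi|_K\le2|A^y-Q^y|_K+\|Q^y-\Pi Q^y\Pi\|_F/n=O_p(\beta_N).$$
The selected labeling fits at least as well, so $r_t=O_p(\beta_N)$.

*Any good labeling gives a good bound.* Now let $\Pi$ belong to the selected labeling. The matrix $\Pi A^y\Pi-Q^y$ is constant on the blocks of the common refinement of this labeling and the types of $W_t'$. That refinement has at most $K^2$ classes. By Lemma 4 and (8),
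$$n^{-2}\|\Pi A^y\Pi-Q^y\|_1\le|\Pi A^y\Pi-Q^y|_K\le r_t+|A^y-Q^y|_K=O_p(\beta_N).$$
By Lemma 1, $\theta(H;\hat W_1,\hat W_0)$ is therefore within $O_p(\beta_N)$ of the value of $\theta$ for $W_1',W_0'$ with the sample type shares in place of the true shares.

The sample shares are within total variation $O_p(\sqrt{K/N})$ of the true shares. So every coupling of the sample shares is that close to a coupling of the true shares, and conversely. The integrand stays within $2\rho$ of $1_H(0,0)$. Changing the shares thus changes $\theta$ by $O_p(\rho\sqrt{K/N})$.

Finally, Lemma 1 gives $|\theta(H;W_1',W_0')-\theta(H)|\le a_K+1/N$. None of these errors depends on $H$, which proves Proposition 4.

*Theorem 1.* The running time is polynomial because $K^2\le\log_2N$. Part (i) follows from Proposition 1 and $\hat L_K\le L_K$.

In an exchangeable model $\mathbb E\hat\rho\le\rho$. So for fixed $K$ and $N\rho\to\infty$, we have $\epsilon_K=O_p(\sqrt{\rho/N})$, which is $o_p(\rho)$.

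In part (ii), approximating the fixed kernels $V_t$ in $L^2$ by step functions shows that $a_K/\rho\to0$ as $K\to\infty$, uniformly in $N$. Apply Proposition 4 for fixed $K$ and then let $K$ grow. The comparison with $T$ follows from Proposition 3(a).

In part (iii), $a_K=0$ for some fixed $K$. Optimality of the rate follows from Proposition 3(b). $\square$

### A.6 Proposition 5

Let $F^k$ and $\theta^k$ refer to the rounded outcomes. Rounding changes each treatment effect by less than $1/k$, so
$$F^k(H_{y-1/k})\le\Delta(y)\le F^k(H_{y+1/k}).$$
Validity follows from Theorem 1(i) and a union bound over $k$.

Let $\theta_*(y)=\sup_k\theta^k(H_{y-1/k})$. Theorem 1(ii) with $\rho=1$ gives $\hat\Delta(y)\ge\theta_*(y)-o_p(1)$.

For the comparison with $T$, carry out the construction in Appendix A.4(a) for the rounded outcomes and the set $H_{y+1/k}$. Then draw each unrounded outcome from its conditional distribution under $W_t$ given its rounded value. This preserves the distribution of the unrounded data. Since $\Delta(y)\le F^k(H_{y+1/k})$, we obtain
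$$\limsup\mathbb P\big(T>\theta^k(H_{y+1/k})+s\big)\le\alpha\qquad\text{for all }k\text{ and }s>0.$$
Now $\theta^k(H_{y+1/k})\le\theta_*(y+2/k)$. The function $\theta_*$ is nondecreasing, so it is continuous at all but countably many $y$. At a continuity point, take $k$ large. $\square$

### A.7 Proposition 6

We apply Talagrand's inequality to eigenvalue sums, in the manner of Alon, Krivelevich and Vu (2002). For a matrix $Y$, let $Y^S$ be the matrix obtained by setting the entries outside $S\times S$ to zero. Let $Y$ be $Y_1^*$ or $-Y_1^*$, and define
$$s_k(S)=\sum_{r\le k}\lambda_r^+(Y^S)=\max\{\langle P,Y^S\rangle:0\preceq P\preceq I,\ \mathrm{tr}\,P\le k\}.$$

Let $P$ be optimal for $S$. For any $S'$, the matrix $P^{S\cap S'}$ is feasible. So $s_k(S')\ge s_k(S)-\sum_{i\in S\setminus S'}c_i$, where $c_i=2\sum_j|P_{ij}Y_{ij}|$. By the Cauchy-Schwarz inequality, $\sum_ic_i^2\le4D\|P\|_F^2\le4Dk$.

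The sets $S_1$ and $S_0$ have the same distribution. Put $L=\log(2N/\alpha)$. By (F6) and a union bound, with probability at least $1-\alpha/2$,
$$|s_k(S_1)-s_k(S_0)|\le C\sqrt{DkL}$$
for all $k\le N$ and both signs.

The sequence $\nu_r=\lambda_r^\pm(Y_0)$ is nonnegative and nonincreasing, with $\sum_r\nu_r^2\le m$. Summation by parts gives
$$\Big|\sum_r\nu_r\big(\lambda_r^\pm((Y_1^*)^{S_0})-\lambda_r^\pm(Y_1)\big)\Big|\le C\sqrt{DL}\sum_{r\le N}\frac{\nu_r}{\sqrt r}\le C\sqrt{Dm}\,L.$$
Von Neumann's trace inequality, applied to the positive and negative parts of the two matrices, now yields
$$\sum_{i,j\in S_0}Y^*_{ij,1}Y^*_{ij,0}\le\Gamma+C\sqrt{Dm}\,L.$$
The left side has mean $\frac14\sum_{i,j}Y^*_{ij,1}Y^*_{ij,0}$. Flipping $\sigma_i$ changes it by at most $2d_i$, and $\sum_id_i^2\le Dm$. By (F1), it is within $C\sqrt{DmL}$ of its mean with probability at least $1-\alpha/2$. $\square$
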